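# SHARP MINORIZATION CONDITIONS FOR THE SEQUENTIAL SUBDIFFERENTIAL FORMULA OF CONVEX INTEGRAL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential formula of Ioffe and of Lopez and Thibault assumes that the integrand has a summable affine minorant. For a finite measure and a separable Banach space, we determine how far this can be relaxed when the integrals in the formula are allowed to be improper. For integrands bounded below by $-\rho(t)(1+\|x\|)$, only the integrals $\rho_k$ of $\rho$ over the atoms matter. The formula with weak-star convergent nets holds for all such integrands if and only if $\rho_k\to0$. On an infinite dimensional reflexive space, the formula with sequences holds for all of them if and only if $\sum\rho_k<\infty$. Necessity comes from a lower bound of optimal order for sums of subgradients. In finite dimension $\rho_k\to0$ suffices for sequences, and under this condition the Lévy–Steinitz theorem extends to series of convex functions.

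*2020 Mathematics Subject Classification.* 49J52, 28B20, 40A05, 46B15, 90C25.

*Key words and phrases.* Normal integrand, subdifferential, affine minorant, series of convex functions, Lévy–Steinitz theorem.

## 1. Introduction

Let $(T,\mathcal T,\mu)$ be a complete finite measure space, $X\ne\{0\}$ a real separable Banach space, and $f:T\times X\to\mathbb R\cup\{+\infty\}$ a normal convex integrand. We consider the integral sum

$$I_f(x)=\int_T f(t,x)\,d\mu(t),\tag{1.1}$$

with the usual convention that an integral equals $+\infty$ when the positive part of its integrand is not summable. Fix $p\in[1,\infty[$ and let $q$ be the conjugate exponent.

Ioffe [9] and Lopez and Thibault [11] proved, with no qualification condition, that every $\bar x^*\in\partial I_f(\bar x)$ is a limit of integrals of subgradients $u^*(t)\in\partial f_t(u(t))$, where $u$ tends to $\bar x$ in $L^p$. This is the norm limit of a sequence when $X$ is reflexive, and the weak-star limit of a net in general. Their theorems retain one hypothesis:

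$$f(t,x)\ge\langle a^*(t),x\rangle+\alpha(t),\qquad a^*\in L^q_{w^*}(T,X^*),\quad\alpha\in L^1(T,\mathbb R).\tag{1.2}$$

It cannot simply be deleted, because a single pair $(u,u^*)$ from the conclusion produces such a minorant. To go beyond (1.2) we allow improper integrals, and ask whether

$$\bar x^*=\lim_{n\to\infty}\int_{T_n}u_n^*\,d\mu,\qquad u_n^*(t)\in\partial f_t(u_n(t)),\qquad\mu(T\setminus T_n)\to0,\tag{1.3}$$

with the other conclusions of [11] unchanged (Definition 2.1). For instance, under the above convention the sum of the functions $x\mapsto(-1)^kx/k$ on $\mathbb R$ is the indicator function of $\{0\}$. Its subdifferential at $0$ is $\mathbb R$, and (1.3) holds by Riemann's rearrangement theorem.

Every normal convex integrand satisfies

$$f(t,x)\ge-\rho(t)(1+\|x\|)\quad\text{for a.e. }t\text{ and all }x\tag{1.4}$$

for some measurable $\rho:T\to[0,\infty[$. Under (1.2), $\rho$ can be taken summable. Which functions $\rho$ guarantee (1.3)? Let $\rho_1,\rho_2,\dots$ be the integrals of $\rho$ over the atoms of $\mu$. We prove that the formula holds for all $f$ satisfying (1.4) exactly under the following conditions.

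| Separable space $X$ | Type of limit | Necessary and sufficient condition |
|---|---|---|
| arbitrary | net, weak-star | $\rho_k\to0$ |
| finite dimensional | sequence | $\rho_k\to0$ |
| infinite dimensional, reflexive | sequence, norm or weak | $\sum_k\rho_k<\infty$ |

The main point is necessity in the last line. Given any infinite dimensional separable Banach space and any nonsummable sequence $\rho_k\ge0$, Theorem 4.1 constructs continuous sublinear functions $g_k\ge-\rho_k\|\cdot\|$ whose series converges pointwise, in every order, to the indicator function of $\{0\}$. Nevertheless

$$\Big\|\sum_{k\in S}x_k^*\Big\|\ge\frac1{20}(\rho_1+\dots+\rho_n)\tag{1.5}$$

for every finite $S\supset\{1,\dots,n\}$ and all subgradients $x_k^*$ of $g_k$, taken at arbitrary points. Only the constant in (1.5) can be improved.

In finite dimension the situation is the opposite. For a series with $\rho_k\to0$, the sets $T_n$ can be taken to be all the initial segments of one rearrangement (Theorem 5.1). For linear functions this is the Lévy–Steinitz theorem (see [10]).

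Several earlier results are close to ours. Correa, Hantoute and Pérez-Aros [3] removed the singular functionals from the case $p=\infty$ of [11] and treated nonconvex integrands, still under a summable minorization. Their formulas in [4] need no minorant, but involve $\operatorname{dom}I_f$ in addition to the functions $f_t$. Hantoute, Kruger and López [7, 8] approximate subgradients of infinite sums by finite partial sums of subgradients, under uniform lower semicontinuity assumptions on the whole family. Theorem 4.1 shows that in infinite dimension no nonsummable bound of the form (1.4) can replace those assumptions. To our knowledge, the thresholds above, the bound (1.5) and the rearrangement theorem are new. The classical tools used for the positive results are credited where they appear.

## 2. Preliminaries

After multiplying $\mu$ by a constant we assume $\mu(T)\le1$. The space $L^q_{w^*}(T,X^*)$ consists of the weak-star measurable mappings whose norm is in $L^q$, and their integrals are weak-star integrals. We write $r^+$ and $r^-$ for the positive and negative parts of $r$, and $\partial_\varepsilon$ for the $\varepsilon$-subdifferential. For a closed subspace $L$ of $X$, $\|x^*\|_L$ is the norm of the restriction $x^*|_L$.

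A normal convex integrand is understood as in [11]. Each $f_t=f(t,\cdot)$ is proper, convex and lower semicontinuous (lsc), and there are measurable mappings $(y_n,r_n):T\to X\times\mathbb R$ whose values at $t$ form a dense subset of $\operatorname{epi}f_t$. We shall use the following conjugacy theorem ([2, Theorem VII-7], [11, (2.4)]). If $E\in\mathcal T$ and $\mathfrak I(u)=\int_Ef(t,u(t))\,d\mu$ is finite somewhere on $L^1(E,X)$, then

$$\mathfrak I^*(v^*)=\int_Ef^*(t,v^*(t))\,d\mu\quad\text{for all }v^*\in L^\infty_{w^*}(E,X^*)=L^1(E,X)^*.\tag{2.1}$$

Let $\mathcal F(\rho)$ be the class of normal convex integrands satisfying (1.4). Any normal convex integrand belongs to $\mathcal F(\rho)$ for

$$\rho(t)=\sup_n\frac{r_n(t)^-}{1+\|y_n(t)\|}.$$

This supremum is finite because $f_t$ has a continuous affine minorant.

We split $T$ into a nonatomic part $D$ and atoms $A_1,A_2,\dots$, completing the list with empty sets if it is finite. Sets are identified modulo null sets, so a measurable set either contains or misses each atom. By separability, $f_t$ and all the measurable or weak-star measurable mappings below are a.e. constant on each atom. We put

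$$\rho_k=\int_{A_k}\rho\,d\mu .$$

**Definition 2.1.** Let $I_f(\bar x)$ be finite. A net of triples $(T_i,u_i,u_i^*)$, with $T_i\in\mathcal T$, $u_i\in L^p(T_i,X)$ and $u_i^*\in L^q_{w^*}(T_i,X^*)$, is *approximating at $\bar x$* if

(a) $u_i^*(t)\in\partial f_t(u_i(t))$ a.e. on $T_i$;

(b) $\mu(T\setminus T_i)\to0$;

(c) $\int_{T_i}\|u_i(t)-\bar x\|^p\,d\mu\to0$ and $\int_{T_i}f(t,u_i(t))\,d\mu\to I_f(\bar x)$;

(d) $\int_{T_i}\langle u_i^*(t),u_i(t)-\bar x\rangle\,d\mu\to0$.

The *net formula* holds for $f$ if, at every such $\bar x$, the set $\partial I_f(\bar x)$ consists exactly of the weak-star limits of $\int_{T_i}u_i^*\,d\mu$ along approximating nets. The *sequential formula* holds if the same is true with sequences and norm limits.

We also keep track of the following additional property from [11]:

(e) there are $x_i\in X$ with $\|x_i-\bar x\|\to0$ and $\int_{T_i}\|u_i^*(t)\|\,\|u_i(t)-x_i\|\,d\mu\to0$.

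**Theorem 2.1** ([9], [11, Theorems 3.2 and 4.2]). *Assume (1.2) and let $\bar x^*\in\partial I_f(\bar x)$. There is an approximating net at $\bar x$, with $T_i=T$ and with property* (e)*, such that $\int_Tu_i^*\,d\mu\to\bar x^*$ in the weak-star topology. If $X$ is reflexive, one may take a sequence and norm convergence.*

One inclusion in the two formulas needs no hypothesis.

**Lemma 2.1.** *Along an approximating net at $\bar x$, any weak-star limit $\bar x^*$ of $\int_{T_i}u_i^*\,d\mu$ belongs to $\partial I_f(\bar x)$.*

*Proof.* Let $I_f(x)<+\infty$. Then $f(\cdot,x)^+$ is summable, so (b) gives $\int_{T_i}f(t,x)\,d\mu\to I_f(x)\in[-\infty,\infty[$. By (a), we eventually have

$$\Big\langle\int_{T_i}u_i^*\,d\mu,\,x-\bar x\Big\rangle-\int_{T_i}\langle u_i^*,u_i-\bar x\rangle\,d\mu\le\int_{T_i}f(t,x)\,d\mu-\int_{T_i}f(t,u_i(t))\,d\mu .$$

Passing to the limit with (c) and (d) gives $\langle\bar x^*,x-\bar x\rangle\le I_f(x)-I_f(\bar x)$. □

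## 3. Subdifferential of integral sum without summable minorant

This section proves everything in the table except necessity in its last line.

**Theorem 3.1.** *Let $X\neq\{0\}$ be a separable Banach space and $\rho:T\to[0,\infty[$ be measurable.*

(i) *The net formula holds for all $f\in\mathcal F(\rho)$ if and only if $\rho_k\to0$.*

(ii) *If $X$ is finite dimensional, the sequential formula holds for all $f\in\mathcal F(\rho)$ if and only if $\rho_k\to0$.*

(iii) *If $X$ is reflexive and $\sum_k\rho_k<\infty$, the sequential formula holds for all $f\in\mathcal F(\rho)$.*

*In each positive assertion property* (e) *can be obtained as well. In* (ii) *and* (iii) *the sets $T_n$ can be taken increasing.*

The proof uses three lemmas. Fix $f\in\mathcal F(\rho)$ and a point $\bar x$ at which $I_f$ is finite, so that $f(\cdot,\bar x)$ is summable.

Call $E\in\mathcal T$ *admissible* if $\rho$ is essentially bounded on $E$ and $E$ contains only finitely many atoms. The admissible sets

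$$G_n=(D\cap\{\rho\le n\})\cup A_1\cup\dots\cup A_n$$

increase to $T$. Put

$$I_E(x)=\int_Ef(t,x)\,d\mu,\qquad e(t,x^*)=f^*(t,x^*)+f(t,\bar x)-\langle x^*,\bar x\rangle .$$

The function $e(t,\cdot)$ is convex and nonnegative.

On an atom $A_k$, the sandwich theorem gives a continuous affine function between $-\rho(t)(1+\|\cdot\|)$ and $f_t$. Its slope $a_k^*$ satisfies $\|a_k^*\|\le\rho(t)$ and $f^*(t,a_k^*)\le\rho(t)$. Hence

$$\gamma_k:=\int_{A_k}\big(\|a_k^*\|+e(t,a_k^*)\big)\,d\mu\le(2+\|\bar x\|)\rho_k+\int_{A_k}|f(t,\bar x)|\,d\mu,\tag{3.1}$$

with $\gamma_k=0$ when $A_k$ is empty. Thus $(\gamma_k)$ tends to zero if $(\rho_k)$ does, and is summable if $(\rho_k)$ is.

**Lemma 3.1.** *If $E$ is admissible, then $I_E$ is proper, convex and lsc, $f$ satisfies (1.2) on $E$, and for every $h\in X$*

$$I_E(\bar x+h)-I_E(\bar x)=\sup_{v^*\in L^\infty_{w^*}(E,X^*)}\Big[\Big\langle\int_Ev^*\,d\mu,h\Big\rangle-\int_Ee(t,v^*(t))\,d\mu\Big].\tag{3.2}$$

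*Proof.* The convex functional $\mathfrak I$ on $L^1(E,X)$ is finite at the constant $\bar x$ and never equals $-\infty$. It is lsc by Fatou's lemma applied to the nonnegative integrand $f(t,x)+\rho(t)(1+\|x\|)$.

The equality $\mathfrak I=\mathfrak I^{**}$ at the constant $\bar x+h$, together with (2.1), is (3.2). Since $\mathfrak I^*$ is proper, $f^*(\cdot,v^*(\cdot))$ is summable for some $v^*\in L^\infty_{w^*}(E,X^*)$. The Fenchel inequality then gives (1.2) on $E$. □

The second lemma turns approximate subgradients of $I_E$ into exact subgradients of the integrand. The change of norm in its proof is Borwein's [1].

**Lemma 3.2.** *Let $L$ be a finite dimensional subspace of $X$, or let $L=X$ with $X$ reflexive. Let $E$ be admissible, $0<\eta\le1$ and $z^*\in\partial_{\eta^2}I_E(\bar x)$. Then there are $u\in L^p(E,X)$, $u^*\in L^q_{w^*}(E,X^*)$ and $x\in X$ such that $u^*(t)\in\partial f_t(u(t))$ a.e. on $E$,*

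$$\Big\|\int_Eu^*\,d\mu-z^*\Big\|_L\le\eta\,(2+\|z^*\|_L),$$

*and each of the following five numbers is at most $3\eta$:*

$$\|u-\bar x\|_{L^p},\qquad\Big|\int_Ef(t,u(t))\,d\mu-I_E(\bar x)\Big|,\qquad\Big|\int_E\langle u^*,u-\bar x\rangle\,d\mu\Big|,$$

$$\|x-\bar x\|,\qquad\int_E\|u^*\|\,\|u-x\|\,d\mu .$$

*If $E$ is a finite union of atoms, one can also have $\|u-\bar x\|_{L^\infty}\le3\eta$.*

*Proof.* The function $\varphi=I_E-z^*$ satisfies $\varphi(\bar x)\le\inf\varphi+\eta^2$. Apply Ekeland's principle with the equivalent norm $N(h)=\|h\|+|\langle z^*,h\rangle|$. It gives a point $y$ which minimizes $\varphi+\eta N(\cdot-y)$ and satisfies $N(y-\bar x)\le\eta$ and $\varphi(y)\le\varphi(\bar x)$.

By the Moreau–Rockafellar sum rule, there is $y^*\in\partial I_E(y)$ with $|\langle y^*-z^*,h\rangle|\le\eta N(h)$ for all $h$. Consequently

$$\|y^*-z^*\|_L\le\eta(1+\|z^*\|_L),\qquad|\langle y^*,y-\bar x\rangle|\le2\eta,\qquad|I_E(y)-I_E(\bar x)|\le2\eta .$$

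By Lemma 3.1 we may apply Theorem 2.1 on $E$ to the pair $(y,y^*)$. Along the resulting net, $\int_Eu_i^*\,d\mu$ tends to $y^*$ both weak-star and for $\|\cdot\|_L$. Moreover

$$\int_E\langle u_i^*,u_i-\bar x\rangle\,d\mu=\int_E\langle u_i^*,u_i-y\rangle\,d\mu+\Big\langle\int_Eu_i^*\,d\mu,\,y-\bar x\Big\rangle\longrightarrow\langle y^*,y-\bar x\rangle .$$

The five numbers therefore have limits at most $2\eta$, and any sufficiently late index works. On a finite union of atoms, convergence in $L^p$ is uniform, which gives the last assertion. □

The conditions on $(\rho_k)$ enter only in the third lemma. A standard separation argument yields convex combinations of partial integrals, and these must be replaced by a single partial integral. On $D$ we use the argument of Uhl's approximate Lyapunov theorem [14]. On the atoms we use the extreme point argument behind the Shapley–Folkman lemma [13].

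**Lemma 3.3.** *Let $\bar x^*\in\partial I_f(\bar x)$, and assume one of the following:*

(A) *$\rho_k\to0$ and $L$ is a subspace of finite dimension $d$;*

(B) *$\sum_k\rho_k<\infty$, $X$ is reflexive and $L=X$.*

*Then for every admissible $E_0$ and every $\varepsilon>0$ there are an admissible $E\supset E_0$ and $v^*\in L^\infty_{w^*}(E,X^*)$ such that*

$$\Big\|\int_Ev^*\,d\mu-\bar x^*\Big\|_L+\int_Ee(t,v^*(t))\,d\mu\le\varepsilon.\tag{3.3}$$

*Proof.* Choose $m$ such that $(d+1)\sup_{k>m}\gamma_k\le\varepsilon/3$ in case (A), and $\sum_{k>m}\gamma_k\le\varepsilon/3$ in case (B). Enlarge $E_0$ so that it contains $A_1,\dots,A_m$. In both cases the space $Y=L^*\times\mathbb R$, with the sum norm, is separable and reflexive.

*Step 1: separation.* Let $Z\subset Y$ be the set of pairs $\big((\int_Ev^*d\mu)|_L,\,r\big)$, where $E\supset E_0$ is admissible, $v^*\in L^\infty_{w^*}(E,X^*)$ and $r\ge\int_Ee(t,v^*(t))\,d\mu$. Its closed convex hull is the epigraph of a proper lsc convex function $\psi\ge0$ on $L^*$.

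Fix $h\in L$ and put $g=f(\cdot,\bar x+h)-f(\cdot,\bar x)$. By (3.2), $\psi^*(h)$ is the supremum of $\int_Eg\,d\mu$ over the admissible sets $E\supset E_0$. The function $g^-$ is summable on $E_0$. Taking $E=E_0\cup(G_n\cap\{g\ge0\})$ and letting $n\to\infty$, we get

$$\psi^*(h)\ge\int_Tg^+d\mu-\int_{E_0}g^-d\mu\ge I_f(\bar x+h)-I_f(\bar x)\ge\langle\bar x^*,h\rangle .$$

Hence $\psi(\bar x^*|_L)=\psi^{**}(\bar x^*|_L)\le0$. So $(\bar x^*|_L,0)$ lies within $\varepsilon/3$ of a finite convex combination of points of $Z$.

Let $\theta_l>0$ be the coefficients of this combination and $(E_l,v_l^*)$ the corresponding data. On $E'=\bigcup_lE_l$ define

$$\lambda=\sum_l\theta_l1_{E_l},\qquad\hat v^*=\frac1\lambda\sum_l\theta_l1_{E_l}v_l^*,\qquad\Phi(t)=\big(\hat v^*(t)|_L,\ e(t,\hat v^*(t))\big).$$

The function $\lambda$ takes finitely many values, all in $]0,1]$, and equals $1$ on $E_0$. By convexity,

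$$0\le\lambda\,e(t,\hat v^*)\le\sum_l\theta_l1_{E_l}e(t,v_l^*).$$

Thus $\Phi:E'\to Y$ is Bochner integrable and

$$\Big\|\int_{E'}\lambda\Phi\,d\mu-(\bar x^*|_L,0)\Big\|\le\varepsilon/3.\tag{3.4}$$

*Step 2: the nonatomic part.* On $D'=E'\cap D$, choose a simple mapping $\Phi_0$ with $\int_{D'}\|\Phi-\Phi_0\|\,d\mu\le\varepsilon/3$. Partition $D'$ into finitely many cells on which $\lambda$ and $\Phi_0$ are constant. In each cell $Q$ choose a subset of measure $\lambda\mu(Q)$, and let $C$ be the union of these subsets. Then $C\supset E_0\cap D$ and $\int_{D'}(1_C-\lambda)\Phi_0\,d\mu=0$. Therefore

$$\Big\|\int_C\Phi\,d\mu-\int_{D'}\lambda\Phi\,d\mu\Big\|\le\varepsilon/3.\tag{3.5}$$

*Step 3: the atoms.* Let $K$ index the finitely many atoms in $E'\setminus E_0$. All its elements exceed $m$. Let $\lambda_k$ be the value of $\lambda$ on $A_k$, put $\Phi_k=\int_{A_k}\Phi\,d\mu$, and take a vertex $\tau$ of the nonempty polytope

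$$\Big\{\tau\in[0,1]^K:\ \sum_{k\in K}\tau_k\Phi_k=\sum_{k\in K}\lambda_k\Phi_k\Big\}.$$

In case (A), $\dim Y=d+1$, so at most $d+1$ coordinates of $\tau$ lie in $]0,1[$. In both cases, then, $\sum_{0<\tau_k<1}\gamma_k\le\varepsilon/3$.

Let $E$ be the union of $E_0$, $C$ and the atoms $A_k$ with $k\in K$ and $\tau_k>0$. Put $v^*=\hat v^*$ on $E_0\cup C$, and $v^*=\tau_k\hat v^*+(1-\tau_k)a_k^*$ on each of these atoms. By (3.4), (3.5) and the convexity of $e(t,\cdot)$, the left side of (3.3) is at most

$$\frac{2\varepsilon}3+\sum_{\tau_k>0}(1-\tau_k)\gamma_k\le\varepsilon.\qquad\square$$

*Proof of Theorem 3.1.* We begin with the positive assertions. By Lemma 2.1, it suffices to approximate a given $\bar x^*\in\partial I_f(\bar x)$.

Let $L$ be as in (A) or (B), and let $n\ge1$. Apply Lemma 3.3 with $\varepsilon=n^{-2}$ and any admissible $E_0\supset G_n$. By (3.2) and (3.3), the functional $z^*=\int_Ev^*d\mu$ belongs to $\partial_{1/n^2}I_E(\bar x)$. Lemma 3.2 with $\eta=1/n$ then gives $(u,u^*,x)$ for which the five numbers are at most $3/n$ and

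$$\Big\|\int_Eu^*\,d\mu-\bar x^*\Big\|_L\le\frac{4+\|\bar x^*\|}n .$$

Also $|I_E(\bar x)-I_f(\bar x)|\le\int_{T\setminus G_n}|f(t,\bar x)|\,d\mu$, which tends to zero.

For (i), index these data by the pairs $(n,L)$ with $L$ finite dimensional, directed in the natural way. For (ii) and (iii), take $L=X$ and choose $T_n$ inductively, with $E_0=G_n\cup T_{n-1}$ and $T_0=\emptyset$. In each case (a)–(e) and the required convergence hold.

Suppose now that $\rho_k\not\to0$, say $\rho_{k_l}\ge c>0$ for $k_1<k_2<\cdots$. Take $x_0^*\in X^*$ of norm one and put

$$f(t,x)=\frac{(-1)^lc}{\mu(A_{k_l})}\langle x_0^*,x\rangle\quad\text{for }t\in A_{k_l},\qquad f(t,x)=0\quad\text{elsewhere}.$$

Then $f\in\mathcal F(\rho)$ and $I_f$ is the indicator function of $\ker x_0^*$, so $\partial I_f(0)=\mathbb Rx_0^*$. A set on which a selection of subgradients is summable contains only finitely many $A_{k_l}$. Every integral $\int_{T_i}u_i^*\,d\mu$ therefore lies in the weak-star closed set $c\,\mathbb Zx_0^*$. The subgradient $\frac c2x_0^*$ is not a limit of such integrals, and both formulas fail. □

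Since every normal convex integrand belongs to some class $\mathcal F(\rho)$, we obtain the following.

**Corollary 3.1.** *If $\mu$ has at most finitely many atoms, the net formula holds for every normal convex integrand. If in addition $X$ is reflexive, so does the sequential formula.*

## 4. The infinite dimensional case

We now show that the summability in Theorem 3.1(iii) cannot be weakened.

**Theorem 4.1.** *Let $X$ be an infinite dimensional separable Banach space, and let $\rho_k\ge0$ satisfy $\sum_k\rho_k=\infty$. There are continuous sublinear functions $g_k:X\to\mathbb R$ with the following properties.*

(i) *$g_k(x)\ge-\rho_k\|x\|$ for all $k$ and $x$.*

(ii) *$\sum_kg_k(x)^-<\infty$ for every $x$, and $\sum_kg_k(x)^+=\infty$ for every $x\ne0$.*

(iii) *If $S\supset\{1,\dots,n\}$ is finite, $x_k\in X$ and $x_k^*\in\partial g_k(x_k)$ for $k\in S$, then*

$$\Big\|\sum_{k\in S}x_k^*\Big\|\ge\frac1{20}\sum_{k=1}^n\rho_k .$$

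By (ii), the series converges in every order to the indicator function of $\{0\}$, so the convention on $\infty-\infty$ plays no role here. The estimate in (iii) has the best possible order. Indeed, (i) and the sandwich theorem give $x_k^*\in\partial g_k(0)$ with $\|x_k^*\|\le\rho_k$, and then $\|\sum_{k\le n}x_k^*\|\le\sum_{k\le n}\rho_k$.

Each $g_k$ will be a linear function of norm $\rho_k$ plus a penalty vanishing on a face of a fixed cone. For each finite $S$, the corresponding faces share a vector on which the linear parts add up without cancellation. On the other hand, a fixed nonzero vector comes close to so few of the faces that (ii) holds.

We first fix the data. Put $s_n=\rho_1+\dots+\rho_n$. By homogeneity we may assume that the first nonzero $\rho_k$ equals $2$. The sets

$$B_1=\{k:s_k\le2\},\qquad B_j=\{k:2^{j-1}<s_k\le2^j\}\quad(j\ge2)$$

partition $\mathbb N$ into consecutive finite intervals, some of which may be empty. They satisfy

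$$\sum_{k\in B_1\cup\dots\cup B_j}\rho_k\le2^j.\tag{4.1}$$

By Pełczyński's theorem [12], $X$ has an infinite biorthogonal sequence whose functionals separate points and in which the product of the norms in each pair is at most $2$. Split it into two infinite parts $(y_j,y_j^*)_{j\ge1}$ and $(z_k,z_k^*)_{k\ge1}$, and rescale so that

$$\|y_j^*\|=1,\qquad\|y_j\|\le2,\qquad\|z_k\|=2^{-k}.$$

Put $\ell_k^*=\rho_ky_j^*$ for $k\in B_j$, and define the decreasing cones

$$P_j=\big\{w\in X:\ \langle z_k^*,w\rangle=0\ \text{for all }k,\ \ \langle y_i^*,w\rangle\ge0\ \text{for all }i,\ \ \langle y_i^*,w\rangle=0\ \text{for }i<j\big\}.$$

Every $\ell_k^*$ is nonnegative on $P_1$.

**Lemma 4.1.** *Let $S\supset\{1,\dots,n\}$ be finite, with $s_n>0$. There are $j\ge1$ and $w\in P_j$ with $\|w\|\le1$ such that*

$$\sum_{k\in S}\langle\ell_k^*,w\rangle\ge\frac{s_n}{16}\qquad\text{and}\qquad\sum_{k\in S}\langle\ell_k^*,h\rangle\le4^j\|h\|\quad\text{for all }h\in P_1.\tag{4.2}$$

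*Proof.* Let

$$\nu_j=\sup\Big\{\sum_{k\in S}\langle\ell_k^*,w\rangle:\ w\in P_j,\ \|w\|\le1\Big\}.$$

Since $S$ is finite, $\nu_j=0$ for large $j$.

Choose $J\ge1$ with $2^{J-1}<s_n\le2^J$. The set $\{1,\dots,n\}$ lies in the first $J$ blocks, and by (4.1) the blocks of index at most $J-2$ have total weight at most $2^{J-2}$. Hence some $i\in\{J-1,J\}$ with $i\ge1$ satisfies $\sum_{k\in S\cap B_i}\rho_k>2^{J-3}$. Testing with $y_i/2\in P_i$ gives

$$\nu_i>2^{J-4}\ge2^{i-4}.$$

Let $j$ be the largest index with $\nu_j>2^{j-4}$. Either $j=i$ or $j\ge J$. In both cases $\nu_j>2^{J-4}\ge s_n/16$, which provides $w$.

Now let $h\in P_1$ with $\|h\|\le1$. The vector $h'=h-\sum_{l\le j}\langle y_l^*,h\rangle y_l$ belongs to $P_{j+1}$ and has norm at most $1+2j$. For $k$ in the first $j$ blocks we have $\langle\ell_k^*,h\rangle\le\rho_k$. For the other $k$ we have $\langle\ell_k^*,h\rangle=\langle\ell_k^*,h'\rangle$. The maximality of $j$ gives $\nu_{j+1}\le2^{j-3}$, so

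$$\sum_{k\in S}\langle\ell_k^*,h\rangle\le2^j+2^{j-3}(1+2j)\le4^j.\qquad\square$$

*Proof of Theorem 4.1.* Put $b^*=\sum_j2^{-j}y_j^*$ and $c^*=\sum_j8^{-j}y_j^*$. Then $\|c^*\|\le1/7$, and

$$0\le4^j\langle c^*,w\rangle\le\langle b^*,w\rangle\quad\text{for all }w\in P_j.\tag{4.3}$$

Let $V$ be the set of $x\in X$ satisfying

$$\langle y_j^*,x\rangle\ge0\quad\text{and}\quad0\le\langle z_k^*,x\rangle\le\langle c^*,x\rangle\qquad\text{for all }j,k,\tag{4.4}$$

$$\sum_{k=1}^m\langle z_k^*,x\rangle\,\langle\ell_k^*,h\rangle\le\langle b^*,x\rangle\,\|h\|\qquad\text{for all }m\text{ and all }h\in P_1.\tag{4.5}$$

These are homogeneous continuous linear inequalities in $x$, so $V$ is a closed convex cone. Define

$$g_k(x)=-\langle\ell_k^*,x\rangle+k(1+\rho_k)\Big(\operatorname{dist}(x,V)+|\langle c^*-z_k^*,x\rangle|\Big).\tag{4.6}$$

These functions are continuous and sublinear, and they satisfy (i).

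We next prove (ii). The case $x=0$ is trivial. If $x\notin V$, then

$$g_k(x)\ge-\rho_k\|x\|+k(1+\rho_k)\operatorname{dist}(x,V)\longrightarrow+\infty,$$

and (ii) follows.

Let $x\in V\setminus\{0\}$ and $c=\langle c^*,x\rangle$. We have $c>0$, since otherwise (4.4) would force every $y_j^*$ and every $z_k^*$ to vanish at $x$. Put $K=\{k:\langle z_k^*,x\rangle\ge c/2\}$. For $k\notin K$ we have $g_k(x)\ge-\rho_k\|x\|+k(1+\rho_k)c/2$, so

$$g_k(x)\ge1\quad\text{for all but finitely many }k\notin K.\tag{4.7}$$

All terms of the sum in (4.5) are nonnegative. With $M=2\langle b^*,x\rangle/c$, it follows that

$$\sum_{k\in K}\langle\ell_k^*,h\rangle\le M\|h\|\quad\text{for all }h\in P_1.\tag{4.8}$$

We use (4.8) twice. First take $h=x-\sum_k\langle z_k^*,x\rangle z_k$. This series converges absolutely by (4.4). Moreover $h\in P_1$, and $g_k(x)^-\le\langle\ell_k^*,x\rangle=\langle\ell_k^*,h\rangle$. Hence $\sum_{k\in K}g_k(x)^-<\infty$, and (4.7) gives the first half of (ii).

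Next take for $h$ the vector given by Lemma 4.1 for $S=\{1,\dots,n\}$. We obtain

$$\frac{s_n}{16}\le M+\sum_{k\notin K}\rho_k$$

for all large $n$. Since $s_n\to\infty$, the complement of $K$ is infinite, and (4.7) gives the second half of (ii).

It remains to prove (iii), where we may suppose $s_n>0$. Take $j$ and $w$ from Lemma 4.1, and put

$$c=\langle c^*,w\rangle\in[0,1/7],\qquad x=w+c\sum_{k\in S}z_k .$$

Then $\|x\|\le8/7$. The functionals $y_i^*$, $\ell_k^*$, $b^*$ and $c^*$ take the same values at $x$ as at $w$. Also $\langle z_k^*,x\rangle$ equals $c$ for $k\in S$ and $0$ otherwise. This gives (4.4). For $h\in P_1$, (4.2) and (4.3) give

$$\sum_{k=1}^m\langle z_k^*,x\rangle\langle\ell_k^*,h\rangle\le c\sum_{k\in S}\langle\ell_k^*,h\rangle\le4^jc\,\|h\|\le\langle b^*,x\rangle\,\|h\|,$$

which is (4.5). Thus $x\in V$, and the penalty in (4.6) vanishes at $x$ for every $k\in S$. Consequently

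$$\sum_{k\in S}g_k(x)=-\sum_{k\in S}\langle\ell_k^*,w\rangle\le-\frac{s_n}{16}.$$

If $x_k^*\in\partial g_k(x_k)$, sublinearity yields $\langle x_k^*,x\rangle\le g_k(x_k+x)-g_k(x_k)\le g_k(x)$. Summing over $S$, we conclude that

$$\Big\|\sum_{k\in S}x_k^*\Big\|\ge\frac78\cdot\frac{s_n}{16}\ge\frac{s_n}{20}.\qquad\square$$

We return to the measure space, with $\rho_k=\int_{A_k}\rho\,d\mu$.

**Corollary 4.1.** *Let $X$ be an infinite dimensional separable Banach space. If $\sum_k\rho_k=\infty$, there is a finite valued $f\in\mathcal F(\rho)$ such that $\partial I_f(0)=X^*$ and*

$$\Big\|\int_{T_i}u_i^*\,d\mu\Big\|\to\infty$$

*along every approximating net at $0$. Hence, when $X$ is also reflexive, the sequential formula holds for all $f\in\mathcal F(\rho)$ if and only if $\sum_k\rho_k<\infty$. The same equivalence holds with weak limits in place of norm limits.*

*Proof.* Put $f_t=g_k/\mu(A_k)$ on $A_k$ and $f_t=0$ on $D$. Then $f\in\mathcal F(\rho)$ and $I_f$ is the indicator function of $\{0\}$.

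For an approximating net, $\int_{T_i}u_i^*\,d\mu$ is an absolutely convergent sum of subgradients of the functions $g_k$, over $S_i=\{k:A_k\subset T_i\}$. For each $n$, condition (b) shows that $S_i$ eventually contains $\{1,\dots,n\}$. Applying Theorem 4.1(iii) to $S_i\cap\{1,\dots,N\}$ and letting $N\to\infty$, we see that the norm of the integral is then at least $s_n/20$.

Weakly convergent sequences are bounded, so the last two assertions follow from this, Theorem 3.1(iii) and Lemma 2.1. □

If $\rho_k\to0$ and $\sum_k\rho_k=\infty$, this integrand satisfies the net formula by Theorem 3.1(i). Thus unbounded nets can be indispensable even in Hilbert space.

**Remark 4.1.** Linear functions would not give Theorem 4.1. Suppose that $X$ is a Hilbert space, every $f_t$ is continuous and linear, and $\sum_k\rho_k^2<\infty$. In Step 3 of Lemma 3.3, the vectors $\Phi_k$ then lie in $X^*\times\{0\}$ and have norm at most $\rho_k$. Choose independent random $\tau_k\in\{0,1\}$ with means $\lambda_k$. The mean square of $\|\sum_k(\tau_k-\lambda_k)\Phi_k\|$ is at most $\frac14\sum_{k>m}\rho_k^2$, so the sequential formula holds for $f$. This is the classical rounding argument for square summable series (see [10]).

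Theorem 4.1 shows that the gain from $\ell^1$ to $\ell^2$ is entirely lost for sublinear functions. A finite dimensional precedent for such a loss is the counterexample to the Dyn–Farkhi conjecture in [5, Theorem 7.3].

## 5. The case of series in finite dimension

Here $X$ has finite dimension $d$. The sum $G=\sum_kg_k$ is defined with the same convention as (1.1).

**Theorem 5.1.** *Let $g_k$ be proper lsc convex functions on $X$ with $g_k\ge-\rho_k(1+\|\cdot\|)$, where $0\le\rho_k\to0$. Let $G(\bar x)$ be finite. Then $\bar x^*\in\partial G(\bar x)$ if and only if there are a permutation $\pi$ of $\mathbb N$ and pairs $(x_{n,k},x_{n,k}^*)$, $1\le k\le n$, such that*

(a) $x_{n,k}^*\in\partial g_{\pi(k)}(x_{n,k})$;

(b) $\sum_{k=1}^nx_{n,k}^*\to\bar x^*$;

(c) $\max_{k\le n}\|x_{n,k}-\bar x\|\to0$ *and* $\sum_{k=1}^ng_{\pi(k)}(x_{n,k})\to G(\bar x)$;

(d) $\sum_{k=1}^n\langle x_{n,k}^*,x_{n,k}-\bar x\rangle\to0$.

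Theorem 3.1 controls only a subsequence of the partial sums. To fill the gaps we need an ordering lemma that does not involve the size of the vectors, since the subgradients may be arbitrarily large. The construction of Grinberg and Sevast'yanov [6] has this feature, and we recall its proof.

**Lemma 5.1** ([6]). *Any $N$ vectors with sum $W$ in a $d$-dimensional space can be ordered as $w_1,\dots,w_N$ so that, for each $n\le N$, there are $\theta,\lambda_1,\dots,\lambda_n\in[0,1]$ with*

$$\sum_{k=1}^n\lambda_kw_k=\theta W,\qquad\sum_{k=1}^n(1-\lambda_k)\le d .$$

*Proof.* For $n\le d$ take all coefficients equal to zero. Suppose $N>d$. For a set $K$ of indices and $n\ge d$, let

$$Q(K,n)=\Big\{\lambda\in[0,1]^K:\ \sum_{k\in K}\lambda_k=n-d,\quad\sum_{k\in K}\lambda_kw_k=\frac{n-d}NW\Big\}.$$

For the full index set $K$, the polytope $Q(K,N)$ contains the constant vector $(N-d)/N$.

Suppose that $|K|=n+1>d$ and $Q(K,n+1)\ne\emptyset$. Multiplying by $(n-d)/(n+1-d)$ shows that $Q(K,n)\ne\emptyset$. A vertex of this polytope has at least $n-d$ coordinates in $\{0,1\}$. If none of its coordinates were zero, their sum would exceed $n-d$. Put an index with zero coordinate in position $n+1$ and delete it from $K$. The remaining set $K'$ has $n$ elements, and $Q(K',n)\ne\emptyset$. Descending induction completes the proof. □

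*Proof of Theorem 5.1.* Take $T=\mathbb N$, $\mu(\{k\})=2^{-k}$ and $f(k,\cdot)=2^kg_k$, so that $I_f=G$. Sufficiency is Lemma 2.1.

Let $\bar x^*\in\partial G(\bar x)$. Put $e_k(x^*)=g_k^*(x^*)+g_k(\bar x)-\langle x^*,\bar x\rangle$. Define the *error* of a finite family $(v_k^*)_{k\in S}$ to be

$$\Big\|\sum_{k\in S}v_k^*-\bar x^*\Big\|+\sum_{k\in S}e_k(v_k^*).$$

Lemma 3.3 gives strictly increasing finite sets $S_j\supset\{1,\dots,j\}$ and families $(v_{j,k}^*)_{k\in S_j}$ of error at most $1/j$. By (3.1), the functionals $b_k^*=2^{-k}a_k^*$ satisfy $\|b_k^*\|+e_k(b_k^*)=\gamma_k\to0$.

Order $S_1$ arbitrarily. Order each $S_{j+1}\setminus S_j$ by applying Lemma 5.1 to the vectors $v_{j+1,k}^*$ with $k\in S_{j+1}\setminus S_j$. Concatenating these lists defines $\pi$.

Every sufficiently long initial segment of $\pi$ has the form $S_j\cup K$, where $K$ is an initial segment of $S_{j+1}\setminus S_j$. With the coefficients $\theta$ and $\lambda_k$ given by Lemma 5.1 for $K$, put

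$$v_k^*=\begin{cases}(1-\theta)v_{j,k}^*+\theta v_{j+1,k}^*,&k\in S_j,\\ \lambda_kv_{j+1,k}^*+(1-\lambda_k)b_k^*,&k\in K.\end{cases}$$

Then

$$\sum_{k\in S_j\cup K}v_k^*=(1-\theta)\sum_{k\in S_j}v_{j,k}^*+\theta\sum_{k\in S_{j+1}}v_{j+1,k}^*+\sum_{k\in K}(1-\lambda_k)b_k^* .$$

Since the functions $e_k$ are convex and nonnegative, this family has error at most $2/j+d\sup_{k>j}\gamma_k$.

Thus the sets $T_n=\{\pi(1),\dots,\pi(n)\}$ carry families whose errors tend to zero. By (3.2), their sums $z_n^*$ satisfy $z_n^*\in\partial_{\eta_n^2}I_{T_n}(\bar x)$ for some positive $\eta_n\to0$, and $z_n^*\to\bar x^*$. For large $n$, apply Lemma 3.2 with $E=T_n$ and $L=X$, including its last assertion, to obtain $u_n$ and $u_n^*$. The pairs

$$x_{n,k}=u_n(\pi(k)),\qquad x_{n,k}^*=2^{-\pi(k)}u_n^*(\pi(k))$$

satisfy (a)–(d). For the finitely many remaining $n$, choose arbitrary pairs satisfying (a). □

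Neither restriction in Theorem 5.1 can be removed. The example in the proof of Theorem 3.1 applies whenever $\rho_k\not\to0$, and Theorem 4.1 applies in infinite dimension whenever $\sum_k\rho_k=\infty$. For linear functions we recover the classical statement.

**Corollary 5.1** (Lévy–Steinitz). *Let a series $\sum_kw_k^*$ converge to $s^*$ in the dual of a finite dimensional space $X$, and let $\Gamma=\{x\in X:\sum_k|\langle w_k^*,x\rangle|<\infty\}$. The sums of its convergent rearrangements form the affine subspace $s^*+\Gamma^\perp$.*

*Proof.* Take $g_k=\langle w_k^*,\cdot\rangle$, $\rho_k=\|w_k^*\|$ and $\bar x=0$. Since the series converges, $\sum_kg_k(x)^+$ is finite exactly when $x\in\Gamma$. So $G$ equals $s^*$ on $\Gamma$ and $+\infty$ elsewhere, and $\partial G(0)=s^*+\Gamma^\perp$.

In Theorem 5.1, condition (a) forces $x_{n,k}^*=w_{\pi(k)}^*$, while (c) and (d) hold with $x_{n,k}=0$. Hence $\partial G(0)$ is exactly the set of sums of convergent rearrangements. □
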